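# The delay limit of node-linear change-point detectors for heterogeneous data streams over graph nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Each node of a graph emits its own kind of data stream, and at an unknown time the joint law of the streams switches from $P$ to $Q$. Many detectors add up features of single nodes and raise an alarm when the resulting vector leaves a convex set. We determine how far this design can be improved. Suppose that observations are independent in time, that $P$ and $Q$ are fixed and satisfy a moment condition, and that the mean time to false alarm $\Gamma$ tends to infinity. The best delay is then $(1+o(1))\log\Gamma/J$, where $J$ is the smallest Kullback–Leibler divergence from $P$ of a law with the post-change marginals. This holds for arbitrary time-varying features of dimension $o(\log\Gamma)$, and that range of dimensions is sharp. The lower bound covers the Online Kernel Graph Detector with a fixed dictionary, preset thresholds and moderate sample sizes. For a variance change on a clique of $N$ equicorrelated Gaussian streams, the design loses a factor of order $N$. For Poisson streams with a given dependency graph, its worst-case loss is exactly the ratio of the fractional clique cover number to the independence number.

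## 1 Introduction

A network of sensors can produce counts at some nodes and real vectors at others. The Online Kernel Graph Detector (OKGD) of de la Concha, Kalogeratos and Vayatis (2021) handles this by giving each node its own kernel features. It combines the features through a stochastic gradient recursion with a Laplacian penalty, and thresholds the norm of the resulting score.

The analysis of OKGD concerns convergence when no change occurs. It does not say how fast the method could be with the best kernels, learning rates and graph weights. We bound all these choices at once, using one structural fact: recent observations reach the score only through sums of single-node features.

***Related work.*** With known laws and no restriction on the detector, the optimal delay is $(1+o(1))\log\Gamma/\mathrm{KL}(Q\|P)$ (Lorden 1971; Pollak 1985; Lai 1998). Recent non-parametric lower bounds also concern unrestricted detectors (Saha and Ramdas 2026), so they do not measure the cost of a design. Such costs have been studied for particular procedures, for instance the EWMA chart (Srivastava and Wu 1993). The successors of OKGD give estimation rates and a different score (de la Concha et al. 2022, 2023).

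The closest results come from distributed testing. The quantity $J$ is the value of an information projection (Csiszár 1975). Han (1987) and Shalaby and Papamarcou (1992) showed that, on finite alphabets and under a positivity condition, it is the best error exponent when terminals send messages of zero rate. Their converse does not apply here, because a real-valued sum with time-varying weights can encode a node's entire history. Our proof uses the convexity of the no-alarm region instead.

***Main contributions.*** We call a detector *node-linear* if it tests whether sums of single-node features lie in convex sets. For fixed laws satisfying the assumptions of Section 4, we obtain:

i) the exact first-order delay of this class, with arbitrary measurable features, dimension $o(\log\Gamma)$ and $\Gamma^{o(1)}$ parallel tests;

ii) a construction showing that the limit disappears at dimension of order $\log\Gamma$;

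iii) the same lower bound for OKGD, under the conditions of Section 3.2;

iv) the size of the loss in a Gaussian example and, on every graph, in a Poisson model with unknown dependence.

## 2 Notation and definitions

Let $G$ be a graph on $V=\{1,\dots,N\}$. At time $t$, node $v$ emits $y_{v,t}$ in a Polish space $\mathcal Y_v$. The snapshot $y_t=(y_{v,t})_{v\in V}$ lies in $\mathcal Y=\prod_v\mathcal Y_v$. Its law is $P$ for $t<\tau$ and $Q$ for $t\ge\tau$. The marginals are $p_v$ and $q_v$, and $p_v\ne q_v$ for at least one node. Streams at different nodes may be dependent. We write $\pi=\bigotimes_v q_v$.

A *detector* is a stopping time $T$, which may use a random seed independent of the stream. It is *$\Gamma$-valid* if $\mathbb E_\infty T\ge\Gamma$, where the index $\infty$ means that no change occurs. Its delay is

$$\mathrm{Del}(T)=\sup_{\tau\ge1}\ \mathbb E_\tau[\,T-\tau+1\mid T\ge\tau\,].$$

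We use the classical fact that, if $0<\mathrm{KL}(Q\|P)<\infty$, the least delay of a $\Gamma$-valid detector is

$$(1+o(1))\,\frac{\log\Gamma}{\mathrm{KL}(Q\|P)}.\tag{1}$$

In all limits $\Gamma\to\infty$, the graph and the laws are fixed.

The *marginal information* of the change is

$$J=\inf\{\mathrm{KL}(R\|P):\ R\text{ has marginals }q_1,\dots,q_N\}.$$

By data processing, and by taking $R=Q$,

$$0<\max_v\mathrm{KL}(q_v\|p_v)\le J\le \mathrm{KL}(Q\|P).\tag{2}$$

We write $\alpha(G)$ for the independence number. The fractional clique cover number $\alpha^*(G)$ is, by linear programming duality, the maximum of $\sum_v t_v$ over weights $t_v\ge0$ that sum to at most one on every clique.

## 3 Problem formulation

### 3.1 Node-linear detectors

A set $A\subseteq\mathcal Y^d$ is *$(D,K)$-linear* if it is a union of at most $K$ sets of the form

$$\Big\{(y_1,\dots,y_d):\ \sum_{s=1}^d\sum_{v\in V}f_{s,v}(y_{v,s})\notin C\Big\}.$$

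Here the $f_{s,v}:\mathcal Y_v\to\mathbb R^D$ are measurable, and $C\subseteq\mathbb R^D$ is convex and either open or closed. Each of the $K$ sets has its own features and its own $C$. The features need not be bounded or integrable.

A detector is *$(D,K)$-node-linear* if it stops at the first $t$ with $(y_1,\dots,y_t)\in A_t$, where each $A_t$ is $(D,K)$-linear. The sets $A_t$ may depend on $G$, $P$, $Q$, $\Gamma$ and, measurably, on the seed.

The class includes the multivariate EWMA chart (Lowry et al. 1992). With windows of length at most $w$, it includes the mixture rule of Xie and Siegmund (2013), for which $(D,K)=(N,w)$. It also includes the window-limited version of the sum of CUSUMs of Mei (2010), for which $(D,K)=(1,(w+1)^N)$.

### 3.2 The OKGD recursion

At time $t$, OKGD draws $n^{\rm pre}$ reference observations uniformly from a pool. The pool holds the observations older than a sliding window of length $n^{\rm post}$. Let $h_t^{\rm pre}$ and $h_t^{\rm post}$ be the mean kernel features of the reference sample and of the window. One sweep of the block updates, followed by the computation of the score, has the form

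$$\theta_t=M_t\theta_{t-1}+M_t'\,(h_t^{\rm post}-h_t^{\rm pre}),\qquad \hat g_t=M_t''\theta_t\in\mathbb R^N.\tag{3}$$

The three matrices contain the graph weights, penalties and learning rates. Given the dictionary and the parameters, they depend on the data only through the reference sample. An alarm is raised when $\|\hat g_t\|>\epsilon_t$.

We consider OKGD under the following conditions.

- The dictionary, kernels, parameters and thresholds $(\epsilon_t)$ are fixed after a burn-in of at most $\Gamma/4$ observations. They are otherwise arbitrary.
- The sample sizes are deterministic, and $n^{\rm pre}=o(\Gamma/\log^2\Gamma)$.

The original analysis also fixes the dictionary. The dictionary may be of any size, since the score always has dimension $N$. The pool keeps absorbing observations, so OKGD is not literally node-linear. Corollary 1 accounts for this.

## 4 Theoretical analysis

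**Assumption 1.** The snapshots are independent in time.

**Assumption 2.** The densities $dQ/dP$ and $d\pi/dP$ exist and belong to $L^\beta(P)$ for some $\beta>1$.

Assumption 2 holds for all non-degenerate Gaussian pairs, and on finite spaces whenever $P$ has full support. Some such condition is needed. If two streams are equal before the change and differ after it, their difference detects the change at once, even when $J$ is small.

Our first result concerns a fixed number of snapshots.

**Theorem 1.** *Under Assumption 2, for every $I>J$ there is $\eta>0$ such that the following holds for all large $d$. If $A\subseteq\mathcal Y^d$ is $(D,K)$-linear with $D\le\eta d$ and $\log K\le\eta d$, then*

$$P^d(A)\le e^{-Id}\quad\Longrightarrow\quad Q^d(A)\le e^{-\eta d}.$$

All proofs are in the Appendix. Laws with equal marginals give a sum of node features the same mean, when the mean exists. This alone does not control the alarm probability, because the weights may have very different scales and a convex set tests infinitely many directions. The proof reduces the problem to finite alphabets by rearranging auxiliary samples, and then compares all half-spaces simultaneously.

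**Theorem 2.** *Under Assumptions 1 and 2, as $\Gamma\to\infty$:*

*(a) Every family of $\Gamma$-valid $(D,K)$-node-linear detectors with $D+\log K=o(\log\Gamma)$ satisfies*

$$\mathrm{Del}(T)\ge(1-o(1))\,\frac{\log\Gamma}{J}.$$

*(b) Some $\Gamma$-valid detectors with $D=K=1$ attain this bound.*

*(c) For every $\varepsilon>0$, some $\Gamma$-valid node-linear detectors with $K=1$ and $D=O(\log\Gamma)$ have delay at most $(1+\varepsilon)\log\Gamma/\mathrm{KL}(Q\|P)$ for large $\Gamma$. The constant in $D$ depends on $\varepsilon$, $P$ and $Q$.*

To first order, one well-chosen scalar feature per node therefore does as well as any design in (a). The dependence between the streams after the change has no effect on this optimum. The detectors in (b) and (c) use knowledge of the laws, and their role is to show that (a) is sharp.

Convexity is also necessary. The detector in (c) uses a finite binary vector of node features, and a scalar sum with weights $1,2,4,\dots$ encodes that vector. With arbitrary no-alarm sets, $D=1$ would suffice for (c).

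**Corollary 1.** *Under Assumptions 1 and 2, every $\Gamma$-valid OKGD satisfying the conditions of Section 3.2 has delay at least $(1-o(1))\log\Gamma/J$, for all choices of graph weights and even when tuned with knowledge of $P$ and $Q$.*

By (1), the price of the design is the factor $\mathrm{KL}(Q\|P)/J$. It equals one when the streams are independent both before and after the change. We next show that it can be large.

## 5 Use-cases

***A variance change on a clique.*** The introductory figure of the OKGD paper shows a clique whose streams change variance. Suppose that these streams are positively correlated and that their correlations do not change.

**Corollary 2.** *Let $\Sigma=(1-\rho)\mathbb I_N+\rho\mathbf 1\mathbf 1^{\mathsf T}$ with $0<\rho<1$. Let $P=\mathcal N(0,\Sigma)$ and $Q=\mathcal N(0,\sigma^2\Sigma)$ with $\sigma>1$. Then*

$$\rho^2N\le\frac{\mathrm{KL}(Q\|P)}{J}\le N.$$

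The detectors of Theorem 2(a) and Corollary 1 are thus asymptotically at least $\rho^2N$ times slower than the optimum. A rise in the variance of the common factor alone would produce the same marginals, and its divergence from $P$ stays bounded as $N$ grows.

***Count streams with unknown dependence.*** The loss can persist when the competing detector knows only the graph and the marginals. Let $\mathcal D_G(\lambda)$ be the set of laws with $\mathrm{Poisson}(\lambda)$ marginals under which $y_A$ and $y_B$ are independent whenever $A,B\subseteq V$ are disjoint and joined by no edge.

Fix $0<\lambda<\lambda'$. Consider detectors that are $\Gamma$-valid for every $P\in\mathcal D_G(\lambda)$, and measure their worst delay over $P\in\mathcal D_G(\lambda)$ and $Q\in\mathcal D_G(\lambda')$. Let $\Delta(\Gamma)$ be the infimum of this delay. Let $\Delta_{\rm lin}(\Gamma)$ be the infimum over $(D,K)$-node-linear detectors, for any prescribed $D,K\ge1$ with $D+\log K=o(\log\Gamma)$.

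**Theorem 3.** *Under Assumption 1, for every graph $G$,*

$$\sup_{0<\lambda<\lambda'}\liminf_{\Gamma\to\infty}\frac{\Delta_{\rm lin}(\Gamma)}{\Delta(\Gamma)}
=\sup_{0<\lambda<\lambda'}\limsup_{\Gamma\to\infty}\frac{\Delta_{\rm lin}(\Gamma)}{\Delta(\Gamma)}
=\frac{\alpha^*(G)}{\alpha(G)}.$$

In this model, node-linear detectors lose nothing on perfect graphs. In a random graph with edge probability $1/2$, all cliques and independent sets have size at most $2\log_2N$ with probability tending to one. The ratio is then at least $N/(4\log_2^2N)$. Our construction approaches the supremum at low intensities, with $\lambda'$ small and $\lambda$ much smaller.

## 6 Conclusions and further work

Under our assumptions, convex tests of low-dimensional sums of node features can exploit exactly the marginal information $J$. Better kernels, learning rates or graph weights cannot take fixed-dictionary OKGD past this limit. Passing it requires leaving the class, for example with features of several nodes, a non-convex rule, or dimension of order $\log\Gamma$.

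The results are first-order in $\Gamma$, with the graph and laws fixed. We do not claim that OKGD attains the limit. We also do not cover dictionaries that grow after the change, or the running-mean threshold used in the original experiments. The exact trade-off when $D$ is proportional to $\log\Gamma$ remains open.

## Appendix

### A.1 Two comparison lemmas

The first lemma separates large and small coefficients, as in Servedio's (2007) analysis of threshold functions. Locating a point through the probabilities of the half-spaces containing it is an idea used by Dyer, Füredi and McDiarmid (1992).

**Lemma 1.** *Let $\mu,\nu$ be laws on $[m]=\{1,\dots,m\}$ with $\nu(j)\ge c>0$ for all $j$, and let $\eta>0$. There are $\eta_1>0$ and $d_0$, depending only on $(m,c,\eta)$, with the following property. Let $d\ge d_0$ and $1\le D\le\eta_1d$. Let $f_1,\dots,f_d:[m]\to\mathbb R^D$ satisfy $\mathbb E_\mu f_s=\mathbb E_\nu f_s$ for all $s$, and put $X(x)=\sum_sf_s(x_s)$. Then, for every open or closed convex $C$,*

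$$\nu^d(X\notin C)\le e^{-\eta d}\quad\Longrightarrow\quad\mu^d(X\notin C)\le e^{-\eta_1d}.$$

*Proof.* Choose $\kappa\in(0,1)$ with $\kappa\log(1/c)\le\eta/2$. Put $k=\lceil\kappa d\rceil$ and $L=\lceil4/(c\kappa)\rceil$. For $u\in\mathbb R^D$, define

$$g_s^u(j)=\max_i\langle u,f_s(i)-f_s(j)\rangle,\qquad \bar g_s^u(j)=\frac{\lfloor L\min(g_s^u(j),1)\rfloor}{L}.$$

Each $g_s^u$ is nonnegative, vanishes at some letter, and has the same mean under $\mu$ and $\nu$.

*Step 1: a typical set for all directions.* The array $\bar g^u$ is determined by which of the $n=dm^2L$ inequalities

$$\langle u,f_s(i)-f_s(j)\rangle\ge l/L,\qquad s\in[d],\ i,j\in[m],\ l\in[L],$$

hold. No $D+1$ of these inequalities can realize every truth pattern, since their linear parts are linearly dependent. By Sauer's lemma, for $\eta_1\le1$ the number of distinct arrays is at most

$$(en/D)^D\le\exp\big(\eta_1d\log(em^2L/\eta_1)\big).$$

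Call $x\in[m]^d$ *typical* if

$$\sum_s\bar g_s^u(x_s)\ge\sum_s\mathbb E_\mu\bar g_s^u-\frac{c\kappa d}4\qquad\text{for all }u\in\mathbb R^D.$$

For one array, Hoeffding's inequality bounds the $\mu^d$-probability of failure by $e^{-c^2\kappa^2d/8}$. For small enough $\eta_1$, a union bound shows that $x$ is typical with $\mu^d$-probability at least $1-e^{-\eta_1d}$.

*Step 2: typical points are mapped into $C$.* Suppose that $x$ is typical and $X(x)\notin C$. By separation, there is $u$ such that $\{z:\langle u,z\rangle\ge\langle u,X(x)\rangle\}$ is disjoint from $C$. Write $g_s=g_s^u$. Then $X\notin C$ throughout

$$F=\Big\{x':\ \sum_sg_s(x'_s)\le\sum_sg_s(x_s)\Big\}.$$

Let $r_s=\max_jg_s(j)$. If fewer than $k$ of the $r_s$ are positive, all the $g_s(x'_s)$ vanish with $\nu^d$-probability at least $c^k$. Hence $\nu^d(F)\ge c^k$.

Otherwise, rescale $u$ so that the $k$-th largest $r_s$ equals one. This leaves $F$ unchanged. Choose a set $H$ of $k$ indices with $r_s\ge1$ on $H$ and $r_s\le1$ elsewhere. Put $B=\sum_{s\notin H}\mathbb E_\nu g_s\le d$. For $s\in H$,

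$$\mathbb E_\mu\min(g_s,1)\ge\frac{\mathbb E_\mu g_s}{r_s}=\frac{\mathbb E_\nu g_s}{r_s}\ge c.$$

For $s\notin H$, we have $\mathbb E_\mu\min(g_s,1)=\mathbb E_\nu g_s$. Typicality now gives

$$\sum_sg_s(x_s)\ge B+ck-\frac dL-\frac{c\kappa d}4\ge B+\frac{c\kappa d}2.$$

Under $\nu^d$, the terms indexed by $H$ all vanish with probability at least $c^k$. Independently, by Markov's inequality, the other terms sum to at most $B+c\kappa d/2$ with probability at least

$$1-\frac{B}{B+c\kappa d/2}\ge\frac{c\kappa}3.$$

In both cases $\nu^d(F)\ge c^{k+1}\kappa/3$. This exceeds $e^{-\eta d}$ for large $d$, contradicting the hypothesis. ∎

For laws $M,M'$ on $\mathcal Y$, write $M\rightsquigarrow M'$ if for each $\eta>0$ there is $\eta'>0$ such that

$$M^d(A)\le e^{-\eta d}\quad\Longrightarrow\quad (M')^d(A)\le e^{-\eta'd}$$

for all large $d$ and all $(D,K)$-linear $A\subseteq\mathcal Y^d$ with $D,\log K\le\eta'd$. This relation is transitive.

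**Lemma 2.** *Let $S$ have marginals $q_v$, and let $U$ be any law on $\mathcal Y$. Let $a,b>0$ and $a',b'\ge0$ satisfy $a+b=a'+b'\le1$. Then*

$$aS+b\pi+(1-a-b)U\ \rightsquigarrow\ a'S+b'\pi+(1-a-b)U.$$

*Proof.* Independently for each $s\le d$, build a list $\omega_s$ of $2N$ snapshots.

- With probability $1-a-b$, all entries equal a single draw from $U$.
- Otherwise, draw $z^1,\dots,z^N$ independently from $S$. These are the first $N$ entries. The last $N$ entries are $(z_v^{j+v})_{v\in V}$ for $j=1,\dots,N$, with upper indices taken modulo $N$.

In the second case each of the last $N$ entries has law $\pi$, because its coordinates come from different draws. In both cases, at every node, the two halves of the list contain the same values with the same multiplicities. Every function $\sum_vf_v(y_v)$ therefore has the same average over the two halves.

Let $\nu$ be the law on $[2N]$ that is uniform within each half and gives the halves masses $a/(a+b)$ and $b/(a+b)$. Define $\mu$ in the same way from $a',b'$. Selecting an entry of each list according to $\nu$ produces independent snapshots from the first mixture $M$. Selecting according to $\mu$ produces the second mixture $M'$.

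Suppose that $M^d(A)\le e^{-\eta d}$. By Markov's inequality, $\nu^d(A\mid\omega)\le e^{-\eta d/2}$ outside a set of lists of probability at most $e^{-\eta d/2}$. For the remaining lists, apply Lemma 1 with $\eta/2$ to each of the $K$ parts of $A$. Its constants do not depend on $\omega$ or on the features. Hence, if $D\le\eta_1d$,

$$(M')^d(A)\le e^{-\eta d/2}+Ke^{-\eta_1d}.$$

Taking $\eta'=\min(\eta,\eta_1)/3$ completes the proof. ∎

### A.2 Proof of Theorem 1

*Step 1: a coupling with a finite moment.* Choose $R$ with marginals $q_v$ and $\mathrm{KL}(R\|P)<I$. We show that $\ell=dR/dP$ can be assumed to lie in $L^\beta(P)$.

If $\ell$ is essentially bounded, there is nothing to prove. Otherwise take a large $B$, put $\delta=R(\ell>B)>0$, and let $R^\sharp$ be the product of the marginals of $R(\cdot\mid\ell>B)$. These marginals are at most $q_v/\delta$, so $R^\sharp\le\delta^{-N}\pi$. The law

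$$R_B=(1-\delta)R(\cdot\mid\ell\le B)+\delta R^\sharp$$

has marginals $q_v$ and a density in $L^\beta(P)$. By Jensen's inequality,

$$\mathrm{KL}(R^\sharp\|P)\le\frac1{\beta-1}\log\mathbb E_P\Big(\frac{dR^\sharp}{dP}\Big)^\beta=O\big(1+\log(1/\delta)\big).$$

As $B\to\infty$, we have $\delta\to0$ and $\mathrm{KL}(R(\cdot\mid\ell\le B)\|P)\to\mathrm{KL}(R\|P)$. Convexity gives $\mathrm{KL}(R_B\|P)<I$ for large $B$. Replace $R$ by this $R_B$.

*Step 2: change of measure.* Put $M=(1-2\varepsilon)R+\varepsilon\pi+\varepsilon Q$. By convexity and Assumption 2, we can choose $\varepsilon\in(0,1/2)$ and $I_0$ with $\mathrm{KL}(M\|P)<I_0<I$. For every measurable $A$,

$$M^d(A)\le e^{I_0d}P^d(A)+M^d\Big(\sum_{s=1}^d\log\frac{dM}{dP}(y_s)>I_0d\Big).$$

Since $dM/dP\in L^\beta(P)$, the summands have a finite exponential moment of order $\beta-1$ under $M$. Their mean is below $I_0$, so Chernoff's bound makes the last term exponentially small. Thus there is $\eta_0>0$ such that, for large $d$, $P^d(A)\le e^{-Id}$ implies $M^d(A)\le e^{-\eta_0d}$.

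*Step 3: change of coupling.* Apply Lemma 2 first with $(S,U)=(R,Q)$, and then with $S=Q$ and $a+b=1$. This gives

$$M\ \rightsquigarrow\ (1-\varepsilon)\pi+\varepsilon Q\ \rightsquigarrow\ Q.$$

Together with Step 2, this proves the theorem. ∎

### A.3 Proof of Theorem 2

*Part (a).* We use the block argument of Lai (1998). Fix $J<I<I'$ and put $d=\lfloor\log\Gamma/I'\rfloor$. For large $\Gamma$, there is $\tau\ge\Gamma/2$ with $\mathbb P_\infty(T\ge\tau)>0$ and

$$\mathbb P_\infty(T<\tau+d\mid T\ge\tau)\le 4d/\Gamma.\tag{4}$$

Otherwise, consecutive blocks starting at $\lceil\Gamma/2\rceil$ would give

$$\mathbb E_\infty T\le\Gamma/2+d\sum_{j\ge0}(1-4d/\Gamma)^j<\Gamma.$$

On $\{T\ge\tau\}$, condition on the seed and on $y_1,\dots,y_{\tau-1}$. Their law is the same whether or not a change occurs at $\tau$. Let $A\subseteq\mathcal Y^d$ be the set of continuations that trigger an alarm before $\tau+d$. The past contributes only constants to the sums, so $A$ is $(D,Kd)$-linear.

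By (4) and Markov's inequality, $P^d(A)\le4d^2/\Gamma$ except with conditional probability at most $1/d$. For large $\Gamma$, we have $4d^2/\Gamma\le e^{-Id}$. Also $D+\log(Kd)=o(d)$. Theorem 1 gives

$$\mathbb P_\tau(T<\tau+d\mid T\ge\tau)\le 1/d+e^{-\eta d}.\tag{5}$$

Hence $\mathrm{Del}(T)\ge(1-o(1))d$. Letting $I'\downarrow J$ proves (a).

The upper bounds use a standard moving-sum rule (see Lai 1995).

**Lemma 3.** *Let $f:\mathcal Y\to\mathbb R$ be bounded and measurable, and let $i>0$. There are moving-sum rules based on $f$ that are $\Gamma$-valid for every $P$ with $\mathbb E_Pe^f\le1$, and have delay at most $(1+o(1))\log\Gamma/i$ uniformly over $Q$ with $\mathbb E_Qf\ge i$.*

*Proof.* Put $h=\log(2\Gamma)$ and $w=\lceil(h+h^{2/3})/i\rceil$. Stop at the first $t\ge w$ with $\sum_{s=t-w+1}^tf(y_s)>h$.

Without a change, each test fires with probability at most $e^{-h}$. Thus $\mathbb P_\infty(T>t)\ge1-t/(2\Gamma)$, and summing over $0\le t\le2\Gamma$ gives $\mathbb E_\infty T\ge\Gamma$.

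After a change, disjoint blocks of length $w$ fire independently. By Chebyshev's inequality, each does so with probability $1-o(1)$, uniformly in $Q$. The delay is therefore at most $(1+o(1))w$. ∎

*Part (b).* We use the standard dual formula

$$J=\sup_{f_v\in C_b(\mathcal Y_v)}\Big\{\sum_v\mathbb E_{q_v}f_v-\log\mathbb E_Pe^{\sum_vf_v}\Big\}.\tag{6}$$

To verify it, regard $J$ as a function of $(q_v)_v$. This function is convex. It is weakly lower semicontinuous, because $\mathrm{KL}(\cdot\|P)$ has weakly compact sublevel sets and taking marginals is continuous. By the Gibbs variational formula, its convex conjugate is $\log\mathbb E_Pe^{\sum_vf_v}$. The Fenchel–Moreau theorem gives (6).

Take nearly optimal $f_v$ and apply Lemma 3 to $f=\sum_vf_v-\log\mathbb E_Pe^{\sum_vf_v}$. The resulting rule has $D=K=1$. Letting the approximation error tend to zero slowly with $\Gamma$ proves (b).

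*Part (c).* By the Donsker–Varadhan formula, $\mathrm{KL}(Q\|P)$ is the supremum of $\mathbb E_Qf$ over bounded $f$ with $\mathbb E_Pe^f\le1$. By bounded approximation in $L^1(P+Q)$ and renormalization, we may restrict to functions that are constant on the cells of a product of finite partitions of the $\mathcal Y_v$.

Choose such an $f$ with $\mathbb E_Qf>\mathrm{KL}(Q\|P)/(1+\varepsilon)$ and apply Lemma 3. Record the cells of the last $w$ observations at every node as a vector of indicators. This vector is a sum of single-node features, lies in $\{0,1\}^D$ with $D=O(\log\Gamma)$, and determines the alarm. Let $C$ be the convex hull of the vectors that give no alarm. Every vertex of a cube is an extreme point, so $C$ contains no alarm vector. The rule is therefore $(D,1)$-node-linear. ∎

### A.4 Proof of Corollary 1

Choose $d$ and $\tau\ge\Gamma/2$ as in (4), and include the reference sampling indices in the seed. Let $E$ be the event that no reference sample drawn at times $\tau,\dots,\tau+d-1$ contains an index at least $\tau$. It depends only on the indices drawn at these times, so it is independent of $\{T\ge\tau\}$.

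If $n^{\rm post}>d$, then $E$ always holds. Otherwise, for large $\Gamma$, the pool has at least $\Gamma/4$ elements, and at most $d$ of them have index at least $\tau$. Thus

$$\mathbb P(E^c)\le 4d^2n^{\rm pre}/\Gamma=o(1).$$

On $E$, the seed and the past determine the matrices and the vectors $h_t^{\rm pre}$ in (3) throughout the block. Each $\hat g_t$ is then a constant plus a sum of single-node features of $y_\tau,\dots,y_t$. The no-alarm sets are closed balls, so the set of alarming continuations is $(N,d)$-linear. Inequality (5) holds with the extra term $\mathbb P(E^c)$, and the conclusion follows as before. ∎

### A.5 Proof of Corollary 2

Let $\varphi(x)=(x-\log(1+x))/2$ and $x=\sigma^2-1$. Then $\mathrm{KL}(Q\|P)=N\varphi(x)$, and (2) gives $J\ge\varphi(x)$.

The law $R=\mathcal N(0,\Sigma+x\mathbf 1\mathbf 1^{\mathsf T})$ has the marginals of $Q$. Its covariance differs from $\Sigma$ only along the eigenvector $\mathbf 1$. Therefore

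$$J\le\varphi\Big(\frac{Nx}{1-\rho+N\rho}\Big)\le\varphi(x/\rho)\le\frac{\varphi(x)}{\rho^2}.$$

The last step holds because $\varphi(x)/x^2=\frac12\int_0^1\frac{u\,du}{1+ux}$ is decreasing. ∎

### A.6 Proof of Theorem 3

Write $\alpha=\alpha(G)$, $\alpha^*=\alpha^*(G)$ and $i_0=\mathrm{KL}(\mathrm{Poisson}(\lambda')\|\mathrm{Poisson}(\lambda))$.

*Step 1: the ratio is at most $\alpha^*/\alpha$.* The streams on a maximum independent set are mutually independent under all admissible laws. Choose a bounded single-node score $f_0$ with $\mathbb E_\lambda e^{f_0}\le1$ and $\mathbb E_{\lambda'}f_0$ arbitrarily close to $i_0$. Summing it over that set and applying Lemma 3 gives

$$\Delta_{\rm lin}\le(1+o(1))\frac{\log\Gamma}{\alpha i_0}.$$

By linear programming duality, there are weights $x_S\ge0$ on the cliques $S$ with $\sum_Sx_S=\alpha^*$ and $\sum_{S\ni v}x_S=1$ for every $v$. Equality can be imposed because subsets of cliques are cliques.

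Let $y_v=\sum_{S\ni v}\xi_S$, where the $\xi_S$ are independent Poisson variables with means $\lambda x_S$ before the change and $\lambda'x_S$ after it. Both laws are admissible, since no clique meets two disjoint sets joined by no edge. By data processing, their divergence is at most $\alpha^*i_0$. Then (1) gives $\Delta\ge(1-o(1))\log\Gamma/(\alpha^*i_0)$.

*Step 2: a fast detector.* Call $v$ *active* if $y_v\ge1$. This has probability $a=1-e^{-\lambda}$ before the change and $b=1-e^{-\lambda'}$ after it. Take optimal weights $t_v$ in the definition of $\alpha^*$, and set

$$Z=\sum_vt_v\mathbf 1\{v\text{ active}\},\qquad f=\log(b/a)\min(Z,1)-\alpha^*b.$$

By convexity of the exponential, every admissible $P$ satisfies

$$\mathbb E_Pe^f\le e^{-\alpha^*b}\big(1+(b/a-1)\alpha^*a\big)\le1.$$

Deleting one endpoint of each non-adjacent active pair leaves a clique, and every $t_v$ is at most one. Hence $(Z-1)_+$ is at most the number of such pairs. Each non-adjacent pair is active with probability $b^2$ under every admissible $Q$, so

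$$\mathbb E_Qf\ge i_1:=b(\alpha^*-N^2b)\log(b/a)-\alpha^*b.\tag{7}$$

When $i_1>0$, Lemma 3 gives $\Delta\le(1+o(1))\log\Gamma/i_1$.

*Step 3: a hard pre-change law.* We prescribe intersection probabilities and invert them, in the manner of Shearer (1985). A related example on the five-cycle appears in Pelekis, Ramon and Wang (2015, Example 2.7).

Let $\zeta=1/(2N)$ and suppose that $a\le\min(\zeta,b/N)$. For $A\subseteq V$, let $G[A]$ be the induced subgraph and define

$$F(A)=\zeta^{|A|}(a/\zeta)^{\alpha(G[A])},\qquad m(A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}F(B).$$

For $B\supseteq A$ we have $F(B)\le\zeta^{|B\setminus A|}F(A)$. Therefore

$$m(A)\ge\big(2-(1+\zeta)^N\big)F(A)>0.$$

Möbius inversion gives $\sum_{B\supseteq A}m(B)=F(A)$. Since $F(\emptyset)=1$, the function $m$ is a probability law for the active set, and each node is active with probability $a$. Moreover, $F(A\cup B)=F(A)F(B)$ for disjoint sets joined by no edge. Applying this to their subsets shows that their activity patterns are independent.

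Give the active nodes independent $\mathrm{Poisson}(\lambda)$ counts conditioned to be positive, and give the other nodes count zero. This defines $P\in\mathcal D_G(\lambda)$. Let $Q=\pi$ be the product of $\mathrm{Poisson}(\lambda')$ laws. Since $m$ has full support, $P$ dominates a positive multiple of the product of $\mathrm{Poisson}(\lambda)$ laws. Assumption 2 therefore holds.

*Step 4: its marginal information.* Define $R$ as follows. With probability $1-b$, all counts are zero. With probability $b$, they are independent $\mathrm{Poisson}(\lambda')$ counts conditioned to be positive. This law has the marginals of $Q$.

At a count $j\ge1$, the likelihood ratio between the two conditioned Poisson laws is at most $(\lambda'/\lambda)^{j-1}$, because $(e^x-1)/x$ is increasing. Under the post-change conditioned law, $j-1$ has mean $\lambda'/b-1\le\lambda'$. We also have $m(\emptyset)\ge1-Na\ge1-b$ and $m(V)=F(V)\ge\zeta^Na^\alpha$. Hence

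$$J\le\mathrm{KL}(R\|P)\le b\Big[\alpha\log\frac1a+N\log(2N)+N\lambda'\log\frac{\lambda'}\lambda\Big].\tag{8}$$

Theorem 2(a), applied to this pair, and Step 2 give $\liminf_\Gamma\Delta_{\rm lin}/\Delta\ge i_1/J$. Fix $\lambda'<N^{-2}$ and let $\lambda\to0$. Then $a\sim\lambda$, and (7) and (8) yield

$$\liminf_{\lambda\to0}\frac{i_1}{J}\ge\frac{\alpha^*-N^2b}{\alpha+N\lambda'}.$$

The right side tends to $\alpha^*/\alpha$ as $\lambda'\to0$. Together with Step 1, this proves the theorem. ∎
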